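\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Logarithmic or Square-Root Regret -- An Undecidable Dichotomy in Stochastic Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum-cost routing and scheduling in multi-hop queueing networks over $T$ time-slots, with regret measured against a policy that knows all costs and all future arrivals. Chadaga and Modiano gave a learning policy with regret $O(\sqrt T\log T)$. We ask for the best regret attainable on a given network. We prove that when the statistics are known, it is either $O(\log T)$ or $\Theta(\sqrt T)$, for every network, all arrival rates, and every terminal backlog cost. With one commodity, a shortest path computation tells which case holds. With two commodities the question is undecidable, even for acyclic networks with capacities $1$ and $2$ and paths of at most four edges. Finally, we give a policy that knows neither the costs nor the arrival laws and has regret $O(\sqrt T)$ on every instance. When the costs are rational, or there is one commodity, it also attains the logarithmic order up to an arbitrarily slowly growing factor.
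\end{abstract}

\section{Introduction}
A network controller must deliver randomly arriving traffic at low cost. Backpressure \cite{TE} and drift-plus-penalty \cite{Neely} do so without knowing the arrival rates. Chadaga and Modiano \cite{CM} allow the edge costs to be unknown as well. They charge for each transmission and for each packet left at the horizon $T$, and they compare against a \emph{clairvoyant} policy that knows the costs and the future arrivals. Their regret is $O(\sqrt T\log T)$ if the rates are strictly inside the stability region and the backlog charge is large. Single-hop systems admit logarithmic or polylogarithmic regret against related benchmarks \cite{FM,KSSW}. This raises the question of which multi-hop networks really require $\sqrt T$.

Neighboring problems give partial answers. When resources are available from the start and there are finitely many request types, regret against hindsight is bounded \cite{AG,VB}. When resources arrive over time, small regret is known under nondegeneracy of a static linear program \cite{KAG,Chen}. The closest result is that of Chen et al.\ \cite{Chen} for online linear programming with replenishment. They prove $O(\log T)$ regret under nondegeneracy and construct a degenerate instance with regret $\Omega(\sqrt T)$. They do not classify the degenerate instances or exclude intermediate orders.

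Heavy traffic theory replaces a network by a model with instantaneous controls \cite{HV,Meyn}. A Leontief-type sign condition gives such a model a least control, which is optimal on every sample path \cite{CV,Yang}. One might expect a finite condition of this kind to settle our question. However, multi-hop networks have relay queues, which receive no randomness of their own and can store information about past traffic. We show that, as a result, no checkable condition is both necessary and sufficient. Our contributions are as follows.
\begin{itemize}
\item We prove that the optimal regret of every instance is $O(\log T)$ or $\Theta(\sqrt T)$ (Theorem \ref{thm:dich}). No nondegeneracy, stability, or large backlog charge is assumed. The lower bound holds with known statistics and $o(T)$ slots of lookahead, and the logarithm cannot be removed in general.
\item We show that the two cases can be separated in polynomial time for one commodity (Theorem \ref{thm:single}), and by no algorithm for two commodities (Theorem \ref{thm:undec}).
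\item We give a learning policy with regret $O(\sqrt T)$ on all instances. Its regret is nearly logarithmic on every instance of the first kind that has rational costs or one commodity (Theorem \ref{thm:learn}).
\end{itemize}

Stability of a queueing network under a \emph{prescribed} policy is known to be undecidable \cite{G,GK}. There, the policy carries out the computation. Here the policy is optimized, the state is fully observed, and the costs and constraints are linear. Finite closed networks are provably hard to control optimally \cite{PT}, but that problem is decidable. Our reduction starts from probabilistic automata, as do the results on partially observed control in \cite{MHC}, and it adapts Itai's gadgets for static two-commodity flow \cite{Itai}.

Section \ref{sec:model} states the model. Section \ref{sec:lower} bounds the cost of every policy through a deterministic game, and Section \ref{sec:policy} turns strategies for that game into policies. Section \ref{sec:regret} proves the dichotomy. Section \ref{sec:decide} studies how to tell the two cases apart, and Section \ref{sec:concl} concludes.

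\section{Problem Formulation}\label{sec:model}
\paragraph{Network and Traffic Model}
The network is a directed graph $(\mc N,\mc E)$, possibly with parallel edges. Edge $e$ has integer capacity $u_e\ge1$. Commodities are named by their destinations $k\in\mc K\subseteq\mc N$. There is a queue $q=(i,k)$ for each node $i\ne k$, and $n$ denotes the number of queues. The arrivals $a_q(t)$ are bounded nonnegative integers, independent across queues and slots, with a time-invariant law of mean $\lambda_q$. A queue is \emph{random} if its arrivals have positive variance. Let $S\subseteq\mathbb R^n$ be the space of vectors supported on the random queues, and put
\[
X(t):=\sum_{r=1}^t(a(r)-\lambda)\in S,\qquad X(t):=0\ \text{ for }t\le0 .
\]
In slot $t$ a policy sends an integer number $\mu_{ek}(t)$ of commodity-$k$ packets over edge $e$, subject to the capacities and to the packets present. Let $\partial\mu$ be the vector of net outflows from the queues. Then $Q(1)=0$ and $Q(t+1)=Q(t)-\partial\mu(t)+a(t)$.

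\paragraph{Cost Structure}
A packet on edge $e$ costs $c_e\ge0$, and an undelivered packet costs $C_B>0$. Policy $\pi$ pays
\[
C^\pi(T):=\sum_{t=1}^T\sum_{e,k}c_e\mu_{ek}(t)+C_B\,\one\cdot Q(T+1),
\]
plus $c_e$ for each dummy packet that it sends on $e$. An edge that carries a real or dummy packet reveals $c_e$ plus independent, zero-mean, sub-Gaussian noise. This is the model of \cite{CM} with whole packets. That paper charges $Q(T)$, which changes costs by $O(1)$.

Let $\Pi^*$ contain all policies, including clairvoyant ones. Define
\[
R^\pi(T):=\Ex[C^\pi(T)]-\inf_{\pi^*\in\Pi^*}\Ex[C^{\pi^*}(T)],\qquad R^*(T):=\inf_\pi R^\pi(T),
\]
where the last infimum is over causal, possibly randomized policies that know $c$ and the arrival laws. All policies know the graph, the capacities, $C_B$, and $T$. Thus $R^*(T)$ also lower bounds the regret of every learning policy. We write $|\cdot|$ for the maximum norm and $\Delta x_t:=x_t-x_{t-1}$. Inequalities, minima, and maxima of vectors are coordinatewise. Asymptotic constants may depend on the instance.

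\paragraph*{Objective} Determine the order of $R^*(T)$ for each instance, and approach it without knowing the statistics.

\section{Pathwise Lower Bound on the Optimal Cost}\label{sec:lower}
The static bound of \cite{CM} can be of order $\sqrt T$ below the clairvoyant cost, so we need a finer one. Let $y=(\mu,s,z,w)\ge0$ list the rates of four kinds of \emph{activities}: transmitting, leaving an edge idle, writing off a packet, and creating a dummy packet. Put
\[
Ny:=\partial\mu+z-w,\qquad (My)_e:=\sum_k\mu_{ek}+s_e,\qquad \gamma\cdot y:=\sum_{e,k}c_e\mu_{ek}+C_B\one\cdot z .
\]
The static problem and its dual are
\[
F:=\min\{\gamma\cdot y: Ny=\lambda,\ My=u,\ y\ge0\}=\max\{p\cdot\lambda-v\cdot u:\ \gamma-N^\top p+M^\top v\ge0\}.
\]
Both are feasible. Let $D\subseteq[0,C_B]^n$ be the polytope of optimal prices $p$, and let $\phi(x):=\max_{p\in D}p\cdot x$. This function is convex, homogeneous, and Lipschitz. Fix an optimal $y^*$ and define the cone of adjustments
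\[
\mc H:=\{h: Mh=0,\ h_j\ge0\text{ whenever }y^*_j=0\}.
\]
A feasible pair $(p,v)$ is optimal exactly when its constraints are tight on the support of $y^*$. Hence, by duality,
\begin{equation}\label{eq:phi}
\phi(x)=\min\{\gamma\cdot h: h\in\mc H,\ Nh=x\}.
\end{equation}
In words, $\phi(x)$ is the marginal cost of removing $x$ extra packets.

We now define the \emph{clearing game}. An \emph{input} is a finite sequence $x=(x_1,\dots,x_m)$ in $S$, with $x_0=0$. A \emph{play} is a sequence $Y_t\in\mathbb R^n$ with $Y_0=0$ and $Y_t\le x_t$. It represents cumulative extra removals, and $x_t-Y_t$ is its backlog. It pays for each move and for clearing the last backlog:
\[
\cost(x,Y):=\sum_{t=1}^m\phi(\Delta Y_t)+\phi(x_m-Y_m),\qquad V(x):=\min_Y\cost(x,Y).
\]
A \emph{strategy} chooses $Y_t$ as a function of $x_1,\dots,x_t$. It is \emph{exact} if it pays $V(x)$ on every input. The instance is \emph{regular} if an exact strategy exists. For example, $Y_t=x_t$ is exact when $D$ is a single point, so irregularity requires a degenerate static problem.

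Fix $p^0\in D$, and let $\pr$ be the orthogonal projection onto the span of $D-D$. The function $\psi(x):=\phi(x)-p^0\cdot x\ge0$ depends only on $\pr x$. Replacing $\phi$ by $\psi$ lowers the cost of every play by $p^0\cdot x_m$.

\begin{lemma}[Offline Value]\label{lem:V}
We have
\begin{equation}\label{eq:V}
V(x)=\max\Big\{\sum_{t=1}^mp_t\cdot\Delta x_t:\ p_1\le\dots\le p_m,\ p_t\in D\Big\}.
\end{equation}
Moreover, $|V(x)-V(x')|\le2nC_B\max_t|x_t-x_t'|$ and $0\le V(x)-p^0\cdot x_m\le2nC_B\max_t|\pr x_t|$. Repeating a point of the input, or subdividing a segment $[x_{t-1},x_t]$, does not change $V$.
\end{lemma}

The proof is in Appendix \ref{app:V}. Formula (\ref{eq:V}) is a network version of the last-passage formula for queues in series \cite{GW}. We write $V(X)$ for the value of the input $(X(1),\dots,X(T))$.

\begin{theorem}[Pathwise Lower Bound]\label{thm:lower}
For every policy and sample path, the play $Y_t=X(t)-Q(t+1)$ satisfies
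\[
C^\pi(T)\ \ge\ TF+\cost(X,Y)\ \ge\ TF+V(X).
\]
\end{theorem}
\begin{IEEEproof}
Let $y(t)=(\mu(t),s(t),0,0)$, where $s(t)$ is the capacity not used by real packets. Then $y(t)-y^*\in\mc H$ and $N(y(t)-y^*)=\Delta Y_t$. By (\ref{eq:phi}), slot $t$ costs at least $F+\phi(\Delta Y_t)$. The backlog charge is at least $\phi(Q(T+1))$, since no price exceeds $C_B$.
\end{IEEEproof}

\section{Paced Tracking Policy}\label{sec:policy}
A strategy may make arbitrarily large moves, and it clears its backlog instantly after the last input. A network can do neither. We remove both obstacles at no cost, without knowing anything about the structure of the strategy. Write $h\preceq h'$ if $h'-h\in\mc H$. A rule is \emph{online} if its output in round $t$ depends on the input only through $x_1,\dots,x_t$. The constants $\kappa_0$ and $\kappa$ below depend only on $N$ and $M$.

\begin{lemma}[Postponement]\label{lem:lazy}
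For every strategy $Y$, an online rule produces $0=I_0\preceq I_1\preceq\cdots$ such that, on every input,
\[
NI_t\le x_t,\qquad|\Delta I_t|\le\kappa_0|\Delta x_t|,\qquad\gamma\cdot I_m+\phi(x_m-NI_m)\le\cost(x,Y).
\]
\end{lemma}

\begin{lemma}[Pacing]\label{lem:pace}
Fix a strategy $Y$, a horizon $T$, and $\epsilon>0$. An online rule produces $0=H_0\preceq\dots\preceq H_T$ such that, on every input of length $T$ with $\max_t|\Delta x_t|\le\epsilon$,
\[
NH_t\le x_t,\qquad NH_T=x_T,\qquad|\Delta H_t|\le\kappa\epsilon,\qquad\gamma\cdot H_T\le\cost(x,Y).
\]
\end{lemma}

We prove both lemmas in Appendix \ref{app:pace}. Algorithm \ref{alg} applies Lemma \ref{lem:pace} to the moving average
\[
\bar X_t:=\frac1\beta\sum_{r=t-\beta}^{t-1}X(r).
\]
A safety stock of size $\beta$ absorbs the averaging error, as in earlier tracking policies \cite{Mag,Meyn}. The algorithm schedules \emph{tokens}, each of which is blank or holds one packet. A packet is transmitted when its token moves, and it stays in place forever once its token is retired.

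\begin{algorithm}[ht]
\caption{Paced Tracking}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} static solution $y^*$, strategy $Y$, parameters $\beta$ and $\epsilon$.
\STATE Put $\beta$ blank tokens in each queue. Set a credit counter to zero for each coordinate of $\mu$, $z$, and $w$.
\FOR{$t=1,\dots,T$}
\STATE Give $\bar X_t$ to the rule of Lemma \ref{lem:pace}, and add $y^*+\Delta H_t$ to the counters.
\STATE On each edge, spend as many whole $\mu$-credits as the capacity allows. Each moves one token.
\STATE Spend all whole $z$-credits to retire tokens, and all whole $w$-credits to create blank tokens.
\STATE Put each arriving packet in a new token.
\ENDFOR
\STATE If at any time $|\Delta\bar X_t|>\epsilon$, or a step cannot be carried out, stop transmitting for good.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
\begin{theorem}[Regret Dichotomy]\label{thm:dich}
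If the instance is regular, then $R^*(T)=O(\log T)$. Otherwise $R^*(T)=\Theta(\sqrt T)$, and the lower bound also holds for policies that see the arrivals $o(T)$ slots in advance.
\end{theorem}

The proof uses three propositions, established in Appendices \ref{app:track} and \ref{app:gap}. Define the event
\[
\mc G:=\{|X(t)-X(r)|\le\epsilon\beta\ \text{ whenever }0\le r\le t\le T\text{ and }t-r\le\beta\}.
\]

\begin{proposition}\label{prop:track}
Let $\epsilon\le1/2$, let $\kappa\epsilon$ be at most the least positive coordinate of $y^*$, and let $\beta$ exceed a sufficiently large constant. On $\mc G$, we have $\max_t|X(t)-\bar X_t|\le\epsilon\beta$, and Algorithm \ref{alg} pays at most $TF+\cost(\bar X,Y)+O(\beta)$. The constants do not depend on $Y$.
\end{proposition}

\begin{proposition}\label{prop:buffer}
Every instance has a strategy with $\cost(x,Y)\le p^0\cdot x_m+O(\max_t|\pr x_t|)$, where the constant depends only on $n$ and $C_B$.
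\end{proposition}

\begin{proposition}\label{prop:gap}
Let the instance be irregular and let $\ell=o(T)$. Then $\Ex[C^\pi(T)]\ge TF+\Ex[V(X)]+\Omega(\sqrt T)$, uniformly over policies that know, in slot $t$, only the arrivals through slot $t+\ell$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dich}]
Fix $\epsilon$ as in Proposition \ref{prop:track}. By Hoeffding's inequality, some $\beta=\Theta(\log T)$ gives $\Pb[\mc G^c]\le1/T$. The cost and $V(X)$ are always $O(T)$, so $\mc G^c$ contributes $O(1)$. On $\mc G$, Lemma \ref{lem:V} gives $V(\bar X)=V(X)+O(\log T)$.

A clairvoyant policy can run Algorithm \ref{alg} with a strategy that is optimal for the realized $\bar X$. Together with Theorem \ref{thm:lower}, this gives
\begin{equation}\label{eq:prophet}
\inf_{\pi^*\in\Pi^*}\Ex[C^{\pi^*}(T)]=TF+\Ex[V(X)]+O(\log T).
\end{equation}
If the instance is regular, an exact strategy attains the same bound causally. In general, the strategy of Proposition \ref{prop:buffer} exceeds $V(\bar X)$ by $O(\max_t|X(t)|)$, whose mean is $O(\sqrt T)$ by Doob's inequality. Proposition \ref{prop:gap} and (\ref{eq:prophet}) give the lower bound.
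\end{IEEEproof}

The next result, proved in Appendix \ref{app:log}, shows that the logarithm is needed even when there is nothing to learn.

\begin{proposition}\label{prop:log}
There is an instance with one queue and two edges for which $R^*(T)=\Theta(\log T)$.
\end{proposition}

We next drop the knowledge of the statistics.

\begin{theorem}[Learning]\label{thm:learn}
Let $\omega(T)\to\infty$ with $\omega(T)\le\log T$. There is a causal policy, using neither $c$ nor the arrival laws, whose regret is $O(\sqrt T)$ on every instance. Its regret is $O(\omega(T)\log T)$ on every regular instance that has rational edge costs or a single commodity.
\end{theorem}

The policy explores for $\omega(T)\log T$ slots, rounds its estimates so as to recover all ties in the static problem, and then runs Algorithm \ref{alg}. The proof is in Appendix \ref{app:learn}. With several commodities, the policy solves a linear program of size exponential in $T$.

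\section{Deciding the Regret Order}\label{sec:decide}
\subsection{Single-Commodity Networks}
Let $d$ be the only destination, and delete the edges leaving it. Represent write-offs by uncapacitated edges $i\to d$ of cost $C_B$, and dummy creation by uncapacitated edges $d\to i$ of cost $0$. Let $\rho(i,j)$ be the shortest path distance in the residual graph of $y^*$. The \emph{terminals} are $d$ and the nodes with random arrivals.

Terminals $i$ and $j$ belong to the same \emph{pool} if $\rho(i,j)+\rho(j,i)=0$. The pool of $d$ is the \emph{root}. A pool $I$ is a \emph{donor} of another pool $J$ if
\[
\rho(i,j)<\rho(i,l)+\rho(l,j)\qquad\text{for all }i\in I,\ j\in J,\text{ and terminals }l\notin I\cup J .
\]

\begin{theorem}[Donor Test]\label{thm:single}
A single-commodity instance is regular if and only if every pool other than the root has exactly one donor.
\end{theorem}

We prove this in Appendix \ref{app:single}. Sufficiency is a least-control argument in the manner of \cite{CV,Yang}. The test needs one minimum-cost flow and all-pairs shortest paths. A single-commodity network with one random queue always passes it.

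For an example, give nodes $1$ and $2$ random arrivals of rate $1$, and let $C_B\ge3$. Join each node to $d$ by a unit edge of cost $1$ and by a large edge of cost $3$. Add an edge $1\to2$ of cost $\theta$. Then $\rho(i,d)=3$, $\rho(d,i)=-1$, $\rho(2,1)=2$, and $\rho(1,2)=\min(\theta,2)$. The regret is therefore $\Theta(\sqrt T)$ exactly when $0<\theta<2$. When node $2$ runs empty, it pays to borrow packets from node $1$ only if node $1$ will not run empty later. Thus the exponent $1/2$ in \cite{CM} cannot be improved, even far inside the stability region.

\subsection{Multi-Commodity Networks}
\begin{theorem}[Undecidability]\label{thm:undec}
No algorithm decides whether a given instance has $R^*(T)=O(\log T)$ or $R^*(T)=\Theta(\sqrt T)$. This holds for acyclic two-commodity networks with integer costs, capacities in $\{1,2\}$, and paths of at most four edges, in which each $a_q(t)$ is identically $0$, identically $1$, or uniform on $\{0,2\}$.
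\end{theorem}

The proof passes through a \emph{covering game}. It is specified by integer matrices $\Gamma$ and $\Lambda\ge0$, together with a vector $A^0\ge0$ such that $\Gamma A^0\ge\one$. We assume that $\Gamma$ has no zero column. On real inputs $x_1,\dots,x_m$, the player must choose
\[
0=A_0\le A_1\le\dots\le A_m\qquad\text{with}\qquad\Gamma A_t+\Lambda x_t\ge0,
\]
and pays $\one\cdot A_m$. The coordinates of $A$ are called \emph{registers}. As before, an online strategy is exact if it matches the offline minimum on every input.

\begin{lemma}[Embedding]\label{lem:embed}
From a covering game one can compute an instance of the form in Theorem \ref{thm:undec} that is regular if and only if the covering game has an exact strategy.
\end{lemma}

We prove Lemma \ref{lem:embed} in Appendix \ref{app:embed}. That appendix also shows that undecidability persists strictly inside the stability region with arbitrarily large $C_B$.

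\begin{IEEEproof}[Proof of Theorem \ref{thm:undec}]
Let $P_\alpha$ be rational row-stochastic matrices on states $1,\dots,k$, indexed by the letters $\alpha$ of a finite alphabet, and let $f\in\{0,1\}^k$. For a word $\mathsf w$, possibly empty, let $P_{\mathsf w}$ be the corresponding product. Call $\mathsf w$ \emph{bad} if $(P_{\mathsf w}f)_1<1/2$. The existence of a bad word is undecidable: with accepting vector $\one-f$, this is the strict emptiness problem for probabilistic automata \cite{Paz,GO}. By Theorem \ref{thm:dich} and Lemma \ref{lem:embed}, it suffices to build a covering game that has an exact strategy if and only if no word is bad.

\emph{The game.} Add an isolated absorbing state $0$ with $f_0=1/2$. The registers are two vectors $U,U'\in\mathbb R^{k+1}$ and two scalars $E_1,E_2$. Write $\xi=-x$ for the negated input. It has scalar coordinates $\xi_{\rm init},\xi_{\rm copy},\xi_1,\xi_2$, and one coordinate $\xi_\alpha$ for each letter. The constraints in each round are
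\begin{gather}
U\ge\xi_{\rm init}f,\qquad U\ge U'+\xi_{\rm copy}\one,\qquad U'\ge\tfrac12P_\alpha U+\xi_\alpha\one\ \ \forall\alpha,\qquad E_i\ge\xi_i\ \ (i=1,2),\label{eq:machine}\\
U_1+E_1+E_2\ge U_0,\label{eq:test}
\end{gather}
where subscripts on $U$ denote states. After clearing denominators this is a covering game, with $A^0$ given by $U=4\cdot\one$, $U'=3\cdot\one$, and $E_1=E_2=1$.

\emph{The least play.} Ignore (\ref{eq:test}) for now. If $(U^-,U'^-)\ge0$ are the values from the previous round, the requirements on $(U,U')$ read $(U,U')\ge\Phi(U,U')$, where
\[
\Phi(U,U'):=\Big(\max\{U^-,\ \xi_{\rm init}^+f,\ U'+\xi_{\rm copy}\one\},\ \ \max\{U'^-,\ \max_\alpha(\tfrac12P_\alpha U+\xi_\alpha\one)\}\Big).
\]
The map $\Phi$ is monotone, and $\Phi^2$ is a contraction. So its fixed point $\lim_r\Phi^r(0)$ is the least solution, and it is monotone in $(U^-,U'^-)$. Choose this point in each round, and let $E_i$ be the running maximum of $\xi_i^+$. We call this the \emph{least play}. It is online, and by induction it lies below every legal play in every round.

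\emph{Suppose that no word is bad.} Consider the closed convex cone
\[
\mc Z:=\{z\in\mathbb R^{k+1}:\ (P_{\mathsf w}z)_1\ge z_0\text{ for all words }\mathsf w\}.
\]
It contains $f$ and $\pm\one$. It is invariant under each $P_\alpha$, because $(P_\alpha z)_0=z_0$. It is closed under coordinatewise maxima, because $P_{\mathsf w}\ge0$. Hence $\Phi$ preserves $\mc Z\times\mc Z$ whenever $U^-,U'^-\in\mc Z$. On every input, the least play therefore has $U\in\mc Z$ in all rounds. The empty word gives $U_1\ge U_0$, so (\ref{eq:test}) holds. The least play is then legal, and so it is exact.

\emph{Suppose that $\mathsf w$ is bad.} We build an input in which each round has one active coordinate of $\xi$, and all others are negative enough to have no effect. First set $\xi_{\rm init}=1$, so that the least play has $U=f$. Then read $\mathsf w$ from right to left. For a letter $\alpha$, one round with large $\xi_\alpha$ gives $U'=\frac12P_\alpha U+\xi_\alpha\one$, and one round with large $\xi_{\rm copy}$ gives $U=U'+\xi_{\rm copy}\one$. At the end, $U$ is a positive multiple of $P_{\mathsf w}f$ plus a multiple of $\one$, so $U_1<U_0$.

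Stop this input at the first round $t$ in which the least play has $g:=U_0-U_1>0$. For $i=1,2$, let continuation $i$ repeat round $t$ with $\xi_i$ changed to $g$. In it, the least play keeps $(U,U')$ and ends with $E_i=g$ and $E_{3-i}=0$. An offline player reaches this end point legally by raising $E_i$ one round early. An exact strategy must therefore end at this point too. Its choice in round $t$ is the same for both continuations. That choice thus has $E_1=E_2=0$ and the least value of $U$, which violates (\ref{eq:test}). Hence no strategy is exact.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
The optimal regret of a queueing network against the clairvoyant policy is at most logarithmic or of order exactly $\sqrt T$. The second case is caused by uncertainty about future arrivals, and it persists when all statistics are known. The boundary between the cases is computable in polynomial time for one commodity and is not computable for two. We have not determined whether the factor $\omega(T)$ in Theorem \ref{thm:learn} is necessary, or whether its nearly logarithmic bound extends to all regular multi-commodity instances with irrational costs.

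\appendices

\section{Proof of Lemma \ref{lem:V} (Offline Value)}\label{app:V}
Put $W_t=x_t-Y_t\ge0$. Then
\[
\cost(x,Y)=\max_{p_1,\dots,p_{m+1}\in D}\ \sum_{t=1}^m\big[p_t\cdot\Delta x_t+(p_{t+1}-p_t)\cdot W_t\big].
\]
Exchange the minimum over $W$ with the maximum. The minimum is finite only for nondecreasing prices, which gives (\ref{eq:V}). For any vector $p$, summation by parts gives
\[
\sum_t(p_t-p)\cdot\Delta x_t=(p_m-p)\cdot x_m-\sum_{t<m}(p_{t+1}-p_t)\cdot x_t .
\]
For $p=0$ or $p=p^0$, the coefficients have total $\ell_1$ norm at most $2nC_B$. For $p=p^0$ they also lie in the span of $D-D$. This proves both upper bounds, and the choice $p_t\equiv p^0$ proves the lower bound. Finally, the prices along a subdivided segment can be replaced by their weighted average, which preserves their order and the objective. A repeated point contributes zero. \hfill\IEEEQED

\section{Proofs of Lemmas \ref{lem:lazy} and \ref{lem:pace} (Postponement and Pacing)}\label{app:pace}
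We use the following sensitivity theorem \cite[Theorem 10.5]{Sch}. For each matrix $B$ there is a constant $\kappa_0$ with this property: if $\min\{g\cdot y:By\le b\}$ and $\min\{g\cdot y:By\le b'\}$ are finite, then each optimal solution of the first is within $\kappa_0|b-b'|$ of an optimal solution of the second. The case $g=0$ is Hoffman's bound \cite{Hof}: a point that violates the constraints of a nonempty polyhedron by at most $\delta$ is within $\kappa_0\delta$ of it. Only finitely many matrices occur below, and we take one $\kappa_0$ for all of them.

\begin{IEEEproof}[Proof of Lemma \ref{lem:lazy}]
Let $I^Y_0=0$, and let $\Delta I^Y_t$ attain (\ref{eq:phi}) for $\Delta Y_t$. Let $I_t$ be a point nearest to $I_{t-1}$ in
\[
\{I:\ I_{t-1}\preceq I\preceq I^Y_t,\ NI\le x_t\}.
\]
By induction this set contains $I_t^Y$, and $I_{t-1}$ violates its constraints by at most $|\Delta x_t|$. Hence $|\Delta I_t|\le\kappa_0|\Delta x_t|$. By (\ref{eq:phi}) and subadditivity, $\phi(x_m-NI_m)\le\gamma\cdot(I_m^Y-I_m)+\phi(x_m-Y_m)$, which is the cost bound.
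\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:pace}]
Take $I_t$ from Lemma \ref{lem:lazy}. We maintain a plan $G_t$ for clearing the backlog, and execute part of it in advance. Let $G_0=0$, and let $G_t$ be a minimizer in (\ref{eq:phi}) for $x_t-NI_t$ that is nearest to $G_{t-1}$. Let the linear map $L$ list the coordinates of $Nh$ and the coordinates $h_j$ with $y_j^*=0$. Then $LG_t\ge0$. By sensitivity, $|\Delta G_t|\le\delta$ and $|L\Delta G_t|\le\delta$, where $\delta$ is a constant multiple of $\epsilon$.

Put $\kappa_1=2\kappa_0+1$. Starting from $Z_0=0$, we construct the unexecuted part $Z_t$ of the plan so that
\begin{equation}\label{eq:inv}
MZ_t=0,\qquad LZ_t\ge\min\{LG_t,\ \delta(T-t)\one\},\qquad|Z_t|\le\kappa_1\delta(T-t).
\end{equation}
Assume (\ref{eq:inv}) for $t-1$, and put $\tau=T-t$ and $Z'=Z_{t-1}+\Delta G_t$. Since $L\Delta G_t\ge-\delta\one$, the point $Z'$ belongs to the polyhedron
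\[
\{Z:\ Z\preceq Z',\ LZ\ge\min\{LG_t,\delta\tau\one\}\}.
\]
In particular $0\preceq Z'$, so the origin violates these constraints by at most $\delta\tau$. The polyhedron therefore contains a point $Z''$ with $|Z''|\le\kappa_0\delta\tau$. It also contains
\[
Z_t:=\frac{\tau Z'+2Z''}{\tau+2},\qquad\text{and}\qquad|Z_t|\le\frac{\delta\tau}{\tau+2}\big(\kappa_1(\tau+1)+1+2\kappa_0\big)=\kappa_1\delta\tau .
\]
This proves (\ref{eq:inv}). Moreover, $|Z'-Z_t|=2|Z'-Z''|/(\tau+2)\le4\kappa_1\delta$.

Set $H_t:=I_t+G_t-Z_t$. Then $\Delta H_t=\Delta I_t+(Z'-Z_t)$ lies in $\mc H$ and has norm at most $\kappa_0\epsilon+4\kappa_1\delta$. Also $NH_t=x_t-NZ_t\le x_t$. Finally $Z_T=0$, so $NH_T=x_T$ and $\gamma\cdot H_T=\gamma\cdot I_T+\phi(x_T-NI_T)\le\cost(x,Y)$.
\end{IEEEproof}

\section{Proofs of Propositions \ref{prop:track} and \ref{prop:buffer}}\label{app:track}
\begin{IEEEproof}[Proof of Proposition \ref{prop:track}]
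On $\mc G$ we have $|X(t)-\bar X_t|\le\epsilon\beta$ and $|\Delta\bar X_t|=|X(t-1)-X(t-1-\beta)|/\beta\le\epsilon$. Lemma \ref{lem:pace} gives $y^*+\Delta H_t\ge0$ and $M(y^*+\Delta H_t)=u$.

Edge $e$ thus receives at most $u_e$ credits per slot. It either spends $u_e$ credits or leaves each of its counters below $1$. By induction, it holds at most $|\mc K|$ credits after each slot. The $z$ and $w$ counters end each slot below $1$. The vector of active tokens after slot $t$ is therefore
\[
\beta\one+X(t)-NH_t+O(1).
\]
Since $NH_t\le\bar X_t$, each coordinate is at least $\beta/2-O(1)$. A queue loses $O(1)$ tokens per slot, so for large $\beta$ the algorithm never stops. Since $NH_T=\bar X_T$, only $O(\beta)$ tokens are active at the end. Every undelivered packet is in an active or retired token, and the credits spent never exceed those received. The cost is thus at most $\gamma\cdot(Ty^*+H_T)+O(\beta)$.
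\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:buffer}]
Let $b_t=\max_{r\le t}|\pr x_r|$ and $Y_t=x_t-\pr x_t-b_t\one\le x_t$. Since $\psi$ depends only on the projection, the cost is $p^0\cdot x_m+b_m\psi(-\one)+\psi(\pr x_m+b_m\one)$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}
\emph{A finite obstruction.} Call $\cost(x,Y)-V(x)$ the \emph{excess} of $Y$ on $x$. By Lemma \ref{lem:lazy}, any strategy can be replaced by the strategy $NI_t$ without increasing any excess. The new strategy satisfies $|Y_t|\le C\sum_{r\le t}|\Delta x_r|$ for a fixed $C$. The strategies obeying this bound form a product of compact sets, one for each history. This product is compact, and the excess on a given input is continuous on it.

No strategy is exact, so the open sets $\{Y:\text{the excess on }x\text{ is positive}\}$ cover the product. Take a finite subcover. We obtain a finite set $\mc X$ of inputs and an $\eta>0$ such that every strategy has excess at least $\eta$ on some $x\in\mc X$. Repeating the last point of an input cannot lower the excess, so we may assume that all inputs in $\mc X$ have the same length $m$.

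\emph{From a policy to a strategy.} Let $t_i=\lfloor iT/m\rfloor$ and fix a small $\zeta>0$. For $x\in\mc X$, let $\mc B_x$ be the event that, for each $i\le m$,
\[
\Big|X(t)-X(t_{i-1})-\frac{t-t_{i-1}}{t_i-t_{i-1}}\sqrt T\,\Delta x_i\Big|\le\zeta\sqrt T\qquad(t_{i-1}\le t\le t_i).
\]
These $m$ conditions are independent, and the $i$th depends on $x$ only through $\Delta x_i$. The arrival covariance is nonsingular on $S$. By Donsker's theorem and the full support of Wiener measure, $\liminf_T\Pb[\mc B_x]>0$. By Lemma \ref{lem:V},
\[
V(X)\le\sqrt T\,(V(x)+O(\zeta))\quad\text{on }\mc B_x .
\]
Given a policy, define
\[
Y_i:=x_i-T^{-1/2}\,\Ex[Q(t_i-\ell+1)\mid\mc B_x]\ \le\ x_i .
\]
The backlog here depends only on the arrivals through slot $t_i$ and on independent randomness. Hence $Y_i$ depends only on $x_1,\dots,x_i$, and $Y$ extends to a strategy. Choose $x\in\mc X$ on which its excess is at least $\eta$.

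In the first bound of Theorem \ref{thm:lower}, use subadditivity to merge the moves between consecutive times $t_i-\ell$, and merge the last $\ell$ moves with the final clearing. On $\mc B_x$, for large $T$, we have $X(t_i-\ell)=\sqrt T(x_i+O(\zeta))$ and $X(T)=\sqrt T(x_m+O(\zeta))$. Jensen's inequality now gives
\[
\Ex[C^\pi(T)-TF\mid\mc B_x]\ge\sqrt T\,(\cost(x,Y)-O(\zeta)).
\]
The constants do not depend on $\zeta$, $T$, or the policy. For small $\zeta$, the variable $C^\pi(T)-TF-V(X)$ thus has conditional mean at least $\eta\sqrt T/2$ on $\mc B_x$. It is nonnegative everywhere by Theorem \ref{thm:lower}, so its mean is $\Omega(\sqrt T)$. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:log}}\label{app:log}
Take two parallel unit edges with costs $0$ and $1$, let $C_B=2$, and let the arrivals be uniform on $\{0,4\}$. The upper bound follows from Theorems \ref{thm:dich} and \ref{thm:single}.

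Let $\iota(t)$ count the edge-slots through $t$ that carry no real packet, and let $\iota_0(t)$ count those of the free edge. Then $Q(t+1)=X(t)+\iota(t)$. Without dummy packets, the cost is $T+2X(T)+\iota_0(T)+\iota(T)$. Put $\mathsf m=\max_{0\le t\le T}(-X(t))$, so that $\iota(T)\ge\mathsf m$.

A clairvoyant policy can idle the free edge for the first $b=\max_{0\le t<T}(1-t-X(t))$ slots, idle the other edge for the first $\mathsf m+2$ slots, and never idle them afterward. This is feasible because $(t-b)^++(t-\mathsf m-2)^+\le2(t-1)+X(t-1)$ for all $1\le t\le T$. Hoeffding's inequality gives $\Ex[b]=O(1)$. Hence
\[
R^\pi(T)\ge\Ex[\iota_0(T)]+\Ex[\iota(T)-\mathsf m]-O(1).
\]
For $j\ge1$, let $\tau_j$ be the first time that $X=-2j$. Put $q_j=Q(\tau_j+1)$ and $s=\lfloor\frac14\log_2T\rfloor$, and consider those $j$ with $\tau_j\le T/2$.

Suppose $q_j\le s$. With conditional probability $2^{-s}$ the next $s$ arrivals are zero, and then the free edge idles in one of the next $s+1$ slots. Each slot lies in at most $s+1$ such windows.

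Suppose $q_j>s$. With conditional probability $\Omega(T^{-1/2})$ the walk stays at or above $-2j$ through time $T$. Then $\mathsf m=2j$ and $\iota(T)-\mathsf m\ge q_j>s$. These events are disjoint for different $j$.

Since $\sum_j\Pb[\tau_j\le T/2]=\Omega(\sqrt T)$, the regret is at least $\Omega(\sqrt T)\min\{2^{-s}/(s+1),\,s/\sqrt T\}-O(1)=\Omega(\log T)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:learn} (Learning)}\label{app:learn}
\emph{Exploration.} Put $\beta=\lceil\omega\log T\rceil$, $\delta=\omega^{-1/3}$, and $\epsilon=3\delta$. For $\beta$ slots, send one dummy packet on each edge. Form sample means $\hat c$ and $\hat\lambda$, and declare a queue random if its arrivals varied. Abandon the packets that arrived in this phase. The total cost is $O(\beta)$.

Let $X'$ be the centered arrival process over the remaining $T'=T-\beta$ slots. Since $\beta\delta^2/\log T\to\infty$, the following hold with probability $1-O(1/T)$: the space $S$ is identified, $|\hat c-c|<\delta$, $|\hat\lambda-\lambda|<\delta$, and $X'$ varies by at most $\delta\beta$ over every window of at most $\beta$ slots. Failure contributes $O(1)$ to the regret. We assume these events and take $T$ large.

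\emph{Recovering ties.} The matrix $\binom NM$ has full row rank. A \emph{circuit} is a nonzero vector of minimal support in its kernel, and there are finitely many up to scaling. Consider the affine functions of $c$ given by the coordinates $c_e$ and by $\gamma\cdot g$ for circuits $g$. Fix a sequence that contains all rational cost vectors and is dense in every intersection of zero sets of these functions. Among the points of the open $\delta$-box around $\hat c$ at which the most functions vanish, let $c^\circ$ be the first in the sequence.

A function that is nonzero at $c$ keeps its sign throughout this box, and $c$ is in the box. So all functions have the same signs at $c^\circ$ and $c$. If $c$ is rational, then $c^\circ=c$ for large $T$, because the finitely many earlier points lie outside the box. This device is due to Cover \cite{Cover}. Similarly, choose $\lambda^\circ\in\hat\lambda+S$ within $\delta$ of $\hat\lambda$ so that the most coordinates of basic solutions vanish. All these coordinates then have the same signs at $\lambda^\circ$ and $\lambda$.

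Every kernel vector is a sum of circuits whose signs conform to it \cite{Rock}. Hence optimality of a feasible point, in the static problem or in (\ref{eq:phi}), depends only on its zero coordinates and on the signs of the circuit costs. Let $y^\circ$ be a basic optimal solution for $(c^\circ,\lambda^\circ)$. The same basis gives an optimal $y^*$ for $(c,\lambda)$ with the same support, and $|y^\circ-y^*|=O(\delta)$. The two instances thus share $\mc H$, and (\ref{eq:phi}) has the same minimizers for both.

We mark objects of $(c^\circ,\lambda^\circ)$ by a circle. The relation $\phi(x)+\phi(x')=\phi(x+x')$ says that a sum of minimizers is a minimizer, so it holds for $\phi$ exactly when it holds for $\phi^\circ$. Taking $x'=-x$ shows that $\pr^\circ=\pr$. With one commodity, $\rho(i,j)=\phi(\one_i-\one_j)$, where $\one_i$ is a unit vector and $\one_d=0$. Hence the pools and donors also agree.

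\emph{Control.} Run Algorithm \ref{alg} for $T'$ slots on $(c^\circ,\lambda^\circ)$, with solution $y^\circ$ and centered arrivals $X^\circ(t)=X'(t)+t(\lambda-\lambda^\circ)$. With one commodity, use the strategy of Appendix \ref{app:single} if the donor test passes. With several commodities, use a strategy that is exact for $\phi^\circ$ on all inputs of length $T'$ that the algorithm can accept, if one exists. Arrivals are integers, so there are finitely many such inputs, and this is a finite linear program. In all other cases use Proposition \ref{prop:buffer}.

Lemmas \ref{lem:lazy} and \ref{lem:pace} use the costs only to select minimizers in (\ref{eq:phi}). Proposition \ref{prop:track} is pathwise, so it applies to $(c,\lambda^\circ)$, with constants that stay bounded as $\delta\to0$. That instance has the true $\phi$. Since $\pm(y^\circ-y^*)\in\mc H$, we have $\gamma\cdot y^\circ=F+p\cdot(\lambda^\circ-\lambda)$ for every $p\in D$. It follows that $\pr X^\circ=\pr X'$ and, by Lemma \ref{lem:V},
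\[
T'\gamma\cdot y^\circ+V(X^\circ)=T'F+V(X')\le TF+V(X)+O(\beta).
\]
By Theorem \ref{thm:lower}, the regret is at most $O(\beta)$ plus the expected excess of the strategy on $\bar X^\circ$ under the true $\phi$. This excess is zero if the instance is regular and has rational costs or one commodity.

For the general bound, fix $p^0$ in the relative interior of $D$, so that $\psi(x)\ge\eta|\pr x|$ for some $\eta>0$. The common minimizers in (\ref{eq:phi}) can be taken of size $O(|x|)$, so $|\phi(x)-\phi^\circ(x)|=O(\delta|x|)$. We can therefore center $\psi^\circ$ at a point of $D^\circ$ within $O(\delta)$ of $p^0$. Then $|\psi(x)-\psi^\circ(x)|=O(\delta|\pr x|)$, and $\psi\le2\psi^\circ$ for large $T$. By Lemma \ref{lem:V} or Proposition \ref{prop:buffer}, the $\psi^\circ$-cost of the chosen strategy is $O(\max_t|\pr\bar X^\circ_t|)$. Its true excess is thus $O(\max_t|X'(t)|)$, which has mean $O(\sqrt T)$. \hfill\IEEEQED

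\section{Proof of Theorem \ref{thm:single} (Donor Test)}\label{app:single}
Set $p_d=0$ and $\one_d=0$. By complementary slackness, $D=\{p:p_i-p_j\le\rho(i,j)\ \forall i,j\}$, which is closed under coordinatewise minima. Prices on the terminals that satisfy these inequalities extend to $D$ by $p_i=\min_j(\rho(i,j)+p_j)$, with $j$ ranging over terminals. This extension is monotone. Applying (\ref{eq:V}) to $D$ and to its projection on $S$ therefore shows that $V(x)$ is attained by a play in $S$.

A cycle through distinct pools has positive length. So, among the chains of pools that realize a given distance, one with the most arcs exists, and all its arcs are donor arcs. In particular, every pool is reachable from the root by donor arcs. The reduced lengths $\rho(i,j)-p^0_i+p^0_j$ are nonnegative and vanish within pools. By flow duality, for $x\in S$, the value $\psi(x)$ is the least reduced cost of a flow on donor arcs with net outflow $x(J):=\sum_{j\in J}x_j$ from each non-root pool $J$.

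\emph{Sufficiency.} If each non-root pool has one donor, the arcs into these pools form a tree directed away from the root. Starting from $A_0=0$, and working upward from the leaves, define
\[
A_{t,J}:=\max\Big\{A_{t-1,J},\ \sum_{J'\text{ child of }J}A_{t,J'}-x_t(J)\Big\}.
\]
Let the strategy hold the backlog $x_t(J)+A_{t,J}-\sum_{J'}A_{t,J'}\ge0$ at a fixed node of each non-root pool $J$, and no backlog elsewhere. Its moves cost, under $\psi$, at most the reduced cost of the tree flow $A_m$.

Represent the moves of an optimal offline play in $S$ by cheapest flows on donor arcs. The cumulative flow $A'_t$ is nondecreasing and leaves a nonnegative backlog in every non-root pool. Induction on time and from the leaves gives $A'_t\ge A_t$. The flow $A'_m-A_m$, together with the offline clearing flow, clears the strategy's last backlog. So the strategy is exact.

\emph{Necessity.} Suppose a non-root pool $J\ni j$ has two donors, containing $i_1$ and $i_2$. Consider the inputs with $x_1=\one_{i_1}+\one_{i_2}-\one_j$ and $x_2=\one_{i_a}-\one_j$, for $a=1,2$. The play $Y_1=Y_2=x_2$ costs $\phi(x_2)$. The first move $Y_1$ of an exact strategy must then satisfy $\phi(Y_1)+\phi(x_2-Y_1)\le\phi(x_2)$ for both $a$. Hence every maximizer of $p\cdot x_2$ over $D$ also maximizes $p\cdot Y_1$.

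One such maximizer is $p^a_v=\rho(i_a,d)-\rho(i_a,v)$. Thus $p=(p^1+p^2)/2$ maximizes $p\cdot Y_1$. The donor inequalities give $p_l-p_{j'}<\rho(l,j')$ for all terminals $l\notin J$ and all $j'\in J$. We can therefore lower the terminal prices on $J$ by a small $\eta>0$, extend them to a point $p''\in D$, and put $p'=\min(p,p'')\in D$. Since $p-p'\ge0$ and $Y_1\le x_1$,
\[
(p-p')\cdot Y_1\le(p-p')\cdot x_1=-\eta<0 .
\]
This contradicts the maximality of $p\cdot Y_1$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:embed} (Embedding)}\label{app:embed}
\emph{Goods and conversions.} Introduce a \emph{good} for each row of $\Gamma$, a good for each input coordinate, and a ground good $0$. A \emph{conversion} changes the stocks of the non-ground goods by a fixed integer vector. We use three kinds:
\begin{itemize}
\item for each register, its column of $\Gamma$;
\item for each input coordinate $i$, the two vectors $\pm(\Lambda_{\cdot i}-\one_i)$;
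\item for each row $J$, the disposal vector $-\one_J$.
\end{itemize}
Split each conversion into unit \emph{transfers}, each going from ground to a good or from a good to ground. Arrange the transfers of a conversion in a cycle, and write $e^+$ for the successor of $e$. Mark one transfer in each conversion. Put $b_e=1$ if $e$ is the marked transfer of a register, and $b_e=0$ otherwise.

\emph{The network.} The commodities are red and blue, with destinations $d_R$ and $d_B$. Each good $J$ has red nodes $o_J$ and $g_J$. Each transfer $e$, going from $J$ to $J'$, has blue nodes $o_e,g_e$ and shared nodes $l_e,r_e$. The edges are listed below. The integer $K$ is chosen later, and $C_B=4K$.
\[
\begin{array}{l|c|c|c|c}
\text{edge}&\text{color}&\text{capacity}&\text{cost}&\text{flow in }y^*\\\hline
o_J\to g_J&\text{red}&2&K&1\\
g_J\to d_R\ \ (J\ne0)&\text{red}&1&0&1\\
g_0\to d_R&\text{red}&2&K&1\\
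o_J\to l_e&\text{red}&2&b_e&0\\
r_e\to g_{J'}&\text{red}&2&0&0\\
l_e\to r_e&\text{both}&1&0&1\text{ (blue)}\\
o_e\to l_e,\ \ r_e\to g_e&\text{blue}&2&0&1\\
g_e\to d_B&\text{blue}&1&0&1\\
o_e\to g_{e^+}&\text{blue}&2&K&0
\end{array}
\]
Colors of edges are only labels, and either commodity may use any edge. Each $o$-node receives one packet of its own color per slot, except that the arrivals at input goods are uniform on $\{0,2\}$. Thus $S$ is the input space of the covering game. As in \cite{Itai}, the second commodity serves to equalize flows of the first.

\emph{Prices.} Let $v=K$ on the unit-capacity edges and $v=0$ elsewhere. Define $p^0$ for each commodity as follows. At shared nodes and nodes of its own color, the price is $2K$ at $o$ and $l$, and $K$ at $r$ and $g$. At nodes of the other color, it is $K$ at $o$, and $3K$ at $g$ and at the destination.

Call the following activities \emph{penalized}: using an edge of the other color, idling a unit-capacity edge, writing off, and creating a dummy packet. From the table, the reduced cost vector $\bar\gamma=\gamma-N^\top p^0+M^\top v$ is at least $K$ on penalized activities. It equals $b_e$ for red flow on $o_J\to l_e$, and it is zero on all other activities. Hence $y^*$ and $(p^0,v)$ are optimal, and
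\begin{equation}\label{eq:red}
\gamma\cdot h=p^0\cdot Nh+\bar\gamma\cdot h,\qquad\bar\gamma\cdot h\ge0\qquad(h\in\mc H).
\end{equation}
We give online translations in both directions that do not increase the cost, once $p^0\cdot x_m$ is subtracted from the clearing cost. The offline values then agree, and exact strategies translate to exact strategies.

\emph{From covering to clearing.} Store good $J$ as red backlog at $o_J$. To run a conversion by an amount $\alpha\ge0$, do the following for each of its transfers $e$. Add $\alpha$ red flow on $o_J\to l_e\to r_e\to g_{J'}$, and remove $\alpha$ from $o_{J'}\to g_{J'}$. Remove $\alpha$ blue flow from $o_e\to l_e\to r_e\to g_e$, and add $\alpha$ on $o_e\to g_{e^+}$. Finally, adjust the flow on $o_0\to g_0\to d_R$ so that the ground backlog stays zero.

The load on each unit-capacity edge is unchanged, and all other edges have spare capacity in $y^*$. So this adjustment lies in $\mc H$. The blue flows balance because $e\mapsto e^+$ is a permutation. The adjustment changes the stocks as prescribed, at reduced cost $\alpha$ for a register and zero otherwise.

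Given a covering play, run the registers by $\Delta A_t$ in round $t$, and use the input conversions to empty the input goods. The remaining backlog is $\Gamma A_t+\Lambda x_t\ge0$. Clear it at the end by disposal. By (\ref{eq:red}), the cost is at most $p^0\cdot x_m+\one\cdot A_m$.

\emph{From clearing to covering.} Given a play $Y$, let $H_0=0$ and let $\Delta H_t$ attain (\ref{eq:phi}) for $\Delta Y_t$. Let $\Xi_t$ be the sum of the penalized coordinates of $H_t$, and let $\chi_{t,e}$ be its red flow on $l_e\to r_e$. Both are nondecreasing, since $y^*$ vanishes on these coordinates. Write $\gtrsim$ for an inequality that holds up to a multiple of $\Xi_t$ that is computable and independent of $K$.

We add coordinates of the inequality $x_t-NH_t\ge0$, and use $MH_t=0$ on the unit-capacity edges. The blue queues at $o_e,l_e,r_{e^+},g_{e^+}$ give $\chi_{t,e}\gtrsim\chi_{t,e^+}$. Going around the cycle, all transfers of a conversion have the same $\chi$ up to such an error. For $J\ne0$, add the red queues at $o_J$, at $g_J$, at $l_e$ for $e$ leaving $J$, and at $r_e$ for $e$ entering $J$. This gives
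\[
x_{t,J}+\sum_{e\text{ entering }J}\chi_{t,e}-\sum_{e\text{ leaving }J}\chi_{t,e}\gtrsim0,
\]
where $x_{t,J}=0$ for the row goods.

Measure each conversion by $\chi$ at its marked transfer. Let $A_t$ be the resulting register amounts, and let $x'_t$ be the net amounts of the input conversions. The input goods give $x_t\gtrsim x'_t$. The row goods give $\Gamma A_t+\Lambda x_t'\gtrsim0$, since disposals are nonnegative. The red queue at $l_e$ shows that the red flow on $o_J\to l_e$ is $\gtrsim\chi_{t,e}$. Because $\Lambda\ge0$, there is a computable $C$, independent of $K$, such that
\[
\Gamma A_t+\Lambda x_t\ge-C\,\Xi_t\one,\qquad\bar\gamma\cdot H_t\ge\one\cdot A_t+(K-C)\,\Xi_t .
\]
Hence $A_t+C\,\Xi_tA^0$ is a legal covering play. Choose $K\ge\max\{1,\,C(1+\one\cdot A^0)\}$. Then this play costs at most $\bar\gamma\cdot H_m$, which by (\ref{eq:red}) is at most $\cost(x,Y)-p^0\cdot x_m$. This proves the lemma. \hfill\IEEEQED

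To place the rates strictly inside the stability region, add an edge of large capacity and cost $4K$ between every ordered pair of nodes, and take any $C_B\ge4K$. Flow on a new edge has reduced cost at least $K$. Counting it as penalized leaves the argument unchanged, although the graph is no longer acyclic.

\end{document}
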